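# Joint Empirical Implications of Game Form and Equilibrium in Generic Extensive Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer knows the distribution of complete plays of a game, including Nature's moves, but knows neither the payoffs nor the information structure. For every finite extensive form with perfect recall, we determine which distributions are Nash equilibrium outcomes that respond smoothly to changes in payoffs. They are the distributions that the form can generate and that satisfy a family of rank inequalities, checkable in polynomial time. For generic terminal payoffs, every equilibrium outcome passes this test. Conversely, every distribution that passes is the unique equilibrium outcome of some game, once we add a player who always takes the same action in equilibrium. The test can reject a form for giving the players too much information, and it can separate empirically equivalent forms. If $n\ge2$ players with $l\ge2$ actions each move once in a fixed order, and Nature does not move, the distributions that pass under some order and information structure have codimension exactly $(l-1)^2l^{n-2}$.

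KEYWORDS: empirical content, information structure, extensive form, generic payoffs, mixed equilibrium, matroid intersection

## 1 Introduction

Empirical work with games usually takes the rules as known. When they are not known, the analyst may choose the order of moves, the information of the players and their payoffs, and one suspects that so much freedom can account for any data. Penalva and Ryall (2008) state this objection and observe that a joint test of game structure and equilibrium behavior would answer it. They take a first step by deriving conditional independencies that a game form imposes on all play, in equilibrium or not. They leave the joint test open.

Restrictions that hold for all play are one-sided. Players can ignore what they know, so data can show that a form gives them too little information, but never that it gives them too much. Adding Nash equilibrium with unknown payoffs does not seem to help, since every strategy profile is an equilibrium when payoffs are constant.

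Equilibrium does help once exact coincidences among payoffs are excluded, and this paper determines how much. We use the same data as Penalva and Ryall: one distribution over plays, known exactly, with no hidden moves. We allow any finite form with perfect recall, and we know nothing about the payoffs at its terminal nodes. We say that a form *explains* a distribution if, for some payoffs, the distribution is an equilibrium outcome that varies differentiably when those payoffs are perturbed.

The idea is as follows. A player who uses two actions at an information set is indifferent between them. If her payoffs change slightly, the tie can be restored only by a change in what she expects to follow from those actions. The game form limits how many independent changes in these forecasts are possible. Hence no collection of choices can involve more ties than its forecasts have degrees of freedom. Both numbers can be computed from the form and the data.

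Our main result is that these inequalities are the only restrictions that equilibrium adds. A form explains a distribution if and only if it can generate the distribution and the inequalities hold. A violation by $j$ confines payoffs to a set of codimension at least $j$. If there is no violation, the distribution can be made the unique Nash outcome by adding one unobserved player who takes a fixed action in equilibrium, and uniqueness survives all small changes in payoffs.

We then specialize to the forms of Penalva and Ryall, in which each player moves once. When each earlier move is observed either perfectly or not at all, the test for almost every distribution of full support becomes a list of counting conditions on their influence opportunity diagram. We compute exactly how many restrictions remain when the form is unknown, for players with equally many actions and no Nature moves. Finally, we show that the test has a quantitative counterpart under small logit noise and Gaussian payoffs.

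Section 2 reviews related work and Section 3 gives two examples. Section 4 sets out the framework, and Section 5 defines the inequalities. Section 6 contains two lemmas, which lead to the main results in Section 7. Section 8 discusses limitations and Section 9 concludes. The results we quote are stated in Appendix A, and the longer proofs are in Appendix B.

## 2 Related literature

One line of work studies what a form implies without any behavioral assumption. In statistics, game forms appear as staged trees. Görgen and Smith (2018) and Duarte, Marigliano and Sturmfels (2021) give criteria for two such trees to generate the same distributions. A second line, which includes Sprumont (2000) and Ray and Zhou (2001), tests equilibrium with unknown payoffs. It takes the form as known and uses observations from many restricted action sets. We have only one distribution.

The closest results concern simultaneous moves. V. L. Kreps (1981) shows that a totally mixed profile is the unique equilibrium of some game exactly when the numbers of actions satisfy
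$$l_k-1\le\sum_{j\ne k}(l_j-1)\quad\text{for every player }k.\tag{1}$$
The same condition decides whether regular totally mixed equilibria can exist (McKelvey and McLennan 1997; Abo, Portakal and Sodomaco 2025, Theorem 2.7). The latter authors also compute the codimension of the exceptional games when (1) fails. Datta (2006) gives a matching criterion for sparse multilinear systems and applies it to graphical games and games of perfect information. Schmid, Moravčík and Hladík (2014) bound the number of actions needed at an information set in terms of the player's uncertainty. We know of no necessary and sufficient condition for general extensive forms. Normal form results do not supply one, because generic payoffs on a tree usually induce a nongeneric normal form. Indeed, the answer depends on the observed probabilities as well as on their support.

Several of our tools are borrowed. The use of Sard's theorem to obtain regularity follows Harsanyi (1973), Kreps and Wilson (1982), and Govindan and Wilson (2001). Lovász (1989) uses matroid intersection to find the maximal rank in a space spanned by matrices of rank one. Our contribution at that step is to show that equilibrium Jacobians form such a space and to identify its two matroids. Von Schemde and von Stengel (2008) and Govindan, Laraki and Pahl (2023) make an equilibrium of index $+1$ unique in a normal form game by adding strategies. Our uniqueness proof follows the plan of the latter paper, which removes the other zeros of a vector field and then realizes the field in a finite game. We add a player instead, which leaves the original information sets intact. Integral formulas for the expected number of equilibria go back to McLennan (2005).

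## 3 Examples and intuition

In both examples, every player is strategic and moves once, and the order of moves is fixed but unknown.

### 3.1 Two players

Penalva and Ryall consider a distribution that puts probabilities $.81,\ .09,\ .01,\ .09$ on the profiles $(L,u),(L,d),(R,u),(R,d)$. The two actions are correlated, so the second mover must observe the first. But she then randomizes at nodes where she faces no uncertainty, which in equilibrium requires two of her payoffs to be exactly equal. The correlation rules out simultaneous moves, and the randomization rules out sequential moves. No form explains these data as exact equilibrium play. The trembles that Penalva and Ryall use to account for them are therefore doing essential work.

With more actions, the second mover could have partial information and face real uncertainty. We will see that this does not help: two players in this setting can be explained only if their actions are independent.

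### 3.2 Recovering the order of moves

Suppose players 1, 2 and 3 have four, two and three actions. The distribution has full support and factors as
$$\mu(a_1,a_2,a_3)=\mu(a_1)\,\mu(a_2\mid a_1)\,\mu(a_3\mid a_2).$$
The signalling form $1\to2\to3$ generates it, where an arrow means "is observed by." So do the empirically equivalent forms $1\leftarrow2\to3$ and $1\leftarrow2\leftarrow3$, and so does every form of perfect information.

Our test has two simple consequences (Corollary 1). The last mover cannot use more actions at an information set than the set has nodes. The first mover cannot randomize if everyone observes her.

For almost every such $\mu$, the twelve laws of $a_2$ given $(a_1,a_3)$ are distinct. The four laws of $a_2$ given $a_1$ are then distinct too, and each of $a_1$ and $a_3$ depends on $a_2$. Nodes can share an information set only if the mover's action has the same law at each of them.

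If 2 moves last, her information sets are singletons, which is too small. If 1 moves last, her information sets have at most three nodes, which is also too small. So 3 moves last and observes $a_2$. Her information sets need at least three nodes, and there are only four nodes for each value of $a_2$, so she learns nothing about $a_1$. If 2 moved first, both other players would observe her. Hence 1 moves first, and 2 observes $a_1$ exactly.

Only the signalling form remains, and Section 7.2 shows that it does explain almost every such $\mu$. One distribution thus identifies the order of moves and every information set, without any knowledge of payoffs.

## 4 The framework

### 4.1 Game form

A *form* $\Gamma$ is a finite game tree with information sets and perfect recall. It has a set $N$ of strategic players, and it may have Nature moves with fixed probabilities. Its terminal nodes, or *plays*, make up the set $Z$. A payoff vector is any $u\in U=\mathbb R^{N\times Z}$.

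In a *one-move form*, each player moves once, the order is fixed, and action sets do not depend on history. Plays are then action profiles. These are the forms of Penalva and Ryall.

### 4.2 Strategies and empirical distributions

A behavior strategy profile $\theta$ induces a distribution $\mu_\theta$ on $Z$, called its *outcome*. A distribution $\mu$ is *feasible* if it is the outcome of some profile. Equivalently, Nature's conditional probabilities are the prescribed ones, and the action has the same conditional law at all nodes of positive probability in each information set.

For feasible $\mu$, the *on-path form* $\Gamma^\mu$ is obtained by deleting all nodes of probability zero. It has perfect recall, and its set of plays $Z^\mu$ is the support of $\mu$. The following notation refers to $\Gamma^\mu$.

Let $\mathcal I$ be the collection of information sets of the strategic players. A *choice* is a pair $c=(I,a)$, where $a$ is an action used at $I$. Write $I(c)=I$, let $C_I$ be the set of choices at $I$, and let $C$ be the set of all choices. We also regard $I$ and $c$ as events, namely the sets of plays in $Z^\mu$ that pass through them.

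Let $\Theta$ be the set of totally mixed profiles of $\Gamma^\mu$. Its tangent space and dimension are
$$T=\Big\{x\in\mathbb R^C:\sum_{c\in C_I}x_c=0\text{ for all }I\Big\},\qquad d=|C|-|\mathcal I|.$$
On $\Theta$ we have $\theta_c=\mu_\theta(c)/\mu_\theta(I(c))$, so $\theta\mapsto\mu_\theta$ has a smooth left inverse. Let $\theta^*\in\Theta$ be the profile with outcome $\mu$.

### 4.3 Explaining a distribution

**Definition 1** *The form $\Gamma$* explains *$\mu$ if there are $u^0\in U$ and a function $m$, defined near $u^0$ and differentiable at $u^0$, such that $m(u^0)=\mu$ and each $m(u)$ is a Nash equilibrium outcome of $(\Gamma,u)$.*

This asks only for well-defined comparative statics. It does not require the equilibrium to be isolated or its support to stay fixed.

We also consider a much stronger requirement, that $\mu$ be the only prediction of some game. For this we allow one more player. A *bystander extension* of $\Gamma$ adds a player who moves first and whom no one observes. She has finitely many actions, one of which is called the *default*. If she always takes the default, she leaves no trace in the data.

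## 5 Ties and forecasts

Fix a feasible $\mu$ and a choice $c$ of player $k$. An information set $J$ of $k$ *follows* $c$ if $c$ is her most recent choice when she reaches $J$. By perfect recall, the event $c$ is partitioned by the information sets that follow $c$ and the single plays in which $c$ is her last choice. Call this partition $\mathcal B_c$. The *forecast* of $c$ is the vector
$$\varphi_{c,B}(\theta)=\mu_\theta(B\mid c),\qquad B\in\mathcal B_c.$$
It describes what the player expects to see next. In a one-move form, it is the distribution of the action profile given her information and her action.

A set $S\subseteq C$ is *closed* if, whenever $c\in S$ and $J$ follows $c$, the set $S$ contains a choice at $J$. In a one-move form every set is closed. Define
$$t(S)=|S|-\big|\{I(c):c\in S\}\big|,\qquad r(S)=\operatorname{rank}\{D\varphi_{c,B}(\theta^*):c\in S,\ B\in\mathcal B_c\},$$
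where derivatives are linear functionals on $T$. Thus $t(S)$ counts the ties among the choices in $S$, and $r(S)$ counts the independent ways in which their forecasts can move.

**Definition 2** *The* deficiency *of a feasible $\mu$ is*
$$\delta(\Gamma,\mu)=\max\{t(S)-r(S):S\subseteq C\text{ closed}\}.$$
*We say that $\mu$* passes *under $\Gamma$ if it is feasible and*
$$t(S)\le r(S)\quad\text{for every closed }S\subseteq C.\tag{2}$$

The empty set is closed, so $\delta\ge0$, and (2) says that $\delta=0$. Payoffs appear nowhere in the definition.

With simultaneous moves, $r(S)=d$ whenever $S$ contains choices of two players. If $S$ is a nonempty set of choices of player $k$ alone, then $r(S)=\sum_{j\ne k}(l_j-1)$, where $l_j$ counts used actions. So (2) reduces to (1).

**Example: the standard signalling form**

Nature draws one of two types, a sender who knows the type sends one of two messages, and a receiver who sees the message takes one of two actions. Suppose $\mu$ has full support, and let $p_1,p_2$ be the probabilities with which the two types send the first message.

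The sender's forecasts depend only on the receiver's strategy, and the receiver's only on the sender's. We can therefore check the players separately. A set of sender choices with a tie involves both messages, so it has $r=2\ge t$. The receiver has one tie after each message. Her forecasts are determined by $p_1/p_2$ and $(1-p_1)/(1-p_2)$. Each ratio has nonzero derivative, and the two derivatives are independent exactly when $p_1\ne p_2$. Hence $\mu$ passes if and only if the message is informative.

## 6 Indifference conditions and the deficiency

For $\theta\in\Theta$ and a choice $c$ of player $k$, let $V_c(\theta;u)$ be the expectation of $u_k$ under $\mu_\theta(\cdot\mid c)$. Let $\Pi:\mathbb R^C\to T$ subtract the unweighted mean at each information set, and put
$$F(\theta;u)=\Pi V(\theta;u).$$
This map is linear in $u$. By the one-shot deviation principle, $\theta\in\Theta$ is a Nash equilibrium of $(\Gamma^\mu,u)$ if and only if $F(\theta;u)=0$. Moreover, if $\mu$ is a Nash outcome of $(\Gamma,u)$, then $F(\theta^*;u)=0$. Write $DF$ for the derivative in $\theta$, which is a linear map from $T$ to $T$.

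The first lemma shows that the deficiency is exactly the loss of rank that no payoffs can avoid.

**Lemma 1** *Let $\mu$ be feasible. Among payoffs $u$ with $F(\theta^*;u)=0$, the largest rank of $DF(\theta^*;u)$ is $d-\delta(\Gamma,\mu)$. If $\delta=0$, some such $u$ has $\det(-DF(\theta^*;u))>0$. For rational data, $\delta$ can be computed in time polynomial in the size of the tree and the data.*

The second lemma disposes of the part of the tree that is never reached.

**Lemma 2** *Let $\mu$ be feasible. There is an open set $O\subseteq U$ such that every payoff vector on $Z^\mu$ extends to a member of $O$ and, for each $u\in O$, the games $(\Gamma,u)$ and $(\Gamma^\mu,u)$ have the same Nash outcomes.*

## 7 Refutation of joint hypotheses

### 7.1 The joint test

We can now state the main result.

**Proposition 1** *For a finite form $\Gamma$ with perfect recall and a distribution $\mu$ on its plays, the following are equivalent.*

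*(a) $\Gamma$ explains $\mu$.*

*(b) $\mu$ passes under $\Gamma$.*

*(c) Some bystander extension of $\Gamma$ has an open set of payoffs on which the Nash outcome is unique, varies smoothly, and has the bystander taking the default. For one member of this set, the distribution of the remaining moves is $\mu$.*

By (c), once a bystander is allowed, no refinement that always selects at least one Nash equilibrium can exclude a distribution that passes.

The next result justifies the test without reference to Definition 1. It also shows that the deficiency is a lower bound on the number of payoff coincidences needed to rescue a rejected form.

**Proposition 2** *Let $\Gamma$ be a finite form with perfect recall and let $j\ge1$. The payoffs for which some Nash outcome has deficiency at least $j$ lie in a closed semialgebraic subset of $U$ of codimension at least $j$. In particular, outside a closed set of measure zero, every Nash outcome passes.*

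The two rules used in Section 3 are special cases of (2).

**Corollary 1** *Suppose a one-move form without Nature explains $\mu$. Then the following hold in the on-path form.*

*(i) At each information set of the last mover, there are at least as many nodes as actions.*

*(ii) The first mover's actions cannot be divided into two nonempty groups in such a way that every later player always knows which group was chosen.*

**Proof.** For (i), take $S=C_I$. All its forecasts are given by the same belief over the nodes of $I$, so $r(S)$ is at most the number of nodes minus one. For (ii), move probability from one group to the other while keeping the proportions within each group fixed. Every choice event lies within one group, so no forecast changes. Hence $r(C)<d=t(C)$. ■

### 7.2 Reading the test from the influence opportunity diagram

A one-move form has *semi-perfect information* if each player $k$ observes the actions at a set $Pa_k$ of earlier moves and nothing else. Its influence opportunity diagram has an arrow $i\to k$ for each $i\in Pa_k$. Let move $i$ have $l_i\ge2$ actions. Some moves may belong to Nature, with positive probabilities. For $k\in N$, put
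$$Fa_k=Pa_k\cup\{k\},\qquad d_k=(l_k-1)\prod_{i\in Pa_k}l_i.$$
For $K,R\subseteq N$, let $\mathcal X(K,R)$ consist of the sets of moves $X$ such that $X\subseteq Fa_k$ for some $k\in R$ and $X\not\subseteq Fa_j$ for some $j\in K$.

**Proposition 3** *Let $\Gamma$ be a form of semi-perfect information as above. If*
$$\sum_{j\in K}d_j\ \le\ \sum_{k\in N\setminus R}d_k+\sum_{X\in\mathcal X(K,R)}\ \prod_{i\in X}(l_i-1)\qquad\text{for all }K,R\subseteq N,\tag{3}$$
*then $\Gamma$ explains the outcome of almost every totally mixed profile. Otherwise it explains no distribution of full support.*

Return to the form $1\to2\to3$ of Section 3.2, where $(d_1,d_2,d_3)=(3,4,4)$. The sets that can appear in (3) are $\{1\},\{2\},\{1,2\},\{3\},\{2,3\}$, with weights $3,1,3,2,2$. Those with largest element $k$ lie in $Fa_k$ and have total weight $d_k$. Shrinking $R$ from $N$ therefore adds at least as much to the right side as it removes, so only $R=N$ needs checking.

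| $K$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| Left side | 3 | 4 | 4 | 7 | 7 | 8 | 11 |
| Right side | 8 | 4 | 6 | 8 | 11 | 10 | 11 |

All the inequalities hold, which completes the example.

### 7.3 Empirical content when the form is unknown

We now let the analyst choose the form as well as the payoffs. For two players, the resulting restrictions are easy to list.

**Corollary 2** *With two players and no Nature moves, $\mu$ is explained by some one-move form if and only if the two actions are independent and have supports of equal size.*

**Proof.** By Corollary 1(ii), the second mover has only one on-path information set. The on-path form is therefore simultaneous, and (2) reduces to (1). The converse follows by taking the simultaneous form. ■

With more players, correlation becomes possible. Nevertheless, the data remain subject to a number of restrictions proportional to the number of action profiles.

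**Proposition 4** *Let $n\ge2$ players have $l\ge2$ actions each, with no Nature moves. The distributions explained by at least one one-move form make up a semialgebraic set of codimension exactly*
$$(l-1)^2\,l^{\,n-2}$$
*in the simplex of distributions on action profiles.*

The largest dimension is attained by a simple form. The first $n-1$ players have perfect information, and the last observes only the differences between their actions, modulo $l$.

### 7.4 Noisy play

With noise, rejection becomes a matter of degree. Let $\Gamma$ be a one-move form in which any Nature moves have positive probabilities, and let $C$, $\Theta$ and $d$ refer to the whole tree. A profile $\theta\in\Theta$ is a *logit equilibrium* with precision $\lambda$ if $\theta_c$ is proportional to $\exp(\lambda V_c(\theta;u))$ at each information set (McKelvey and Palfrey 1998).

For $c\in C$, let $x^c\in T$ be the direction that raises the probability of $c$ and lowers those of its alternatives proportionally:
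$$x^c_{c'}=\theta_{c'}(\mathbf 1\{c'=c\}-\theta_c)\ \text{ if }I(c')=I(c),\qquad x^c_{c'}=0\ \text{ otherwise.}$$
Call $S\subseteq C$ *self-supporting* if there is a $\theta\in\Theta$ with the following property. For every $S'\subseteq S$, the derivatives of the forecasts of $S'$, restricted to $\operatorname{span}\{x^c:c\in S\}$, have rank at least $|S'|$. In words, the ties in $S$ can be maintained by adjusting only the choices in $S$. Put
$$\kappa(\Gamma)=d-\max\{|S|:S\text{ is self-supporting}\}.$$

**Proposition 5** *Let $\Gamma$ be such a one-move form, with payoffs drawn as independent standard normal variables. Let $\Omega\subset\Theta$ be compact with nonempty interior. As $\lambda\to\infty$, the expected number of logit equilibria in $\Omega$ is*
$$(\alpha+o(1))\,\lambda^{-\kappa(\Gamma)}$$
*for some $0<\alpha<\infty$. Moreover, $\kappa(\Gamma)=0$ if and only if $\Gamma$ explains some distribution of full support.*

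Under perfect information, no nonempty set is self-supporting, because the forecast of a latest choice in the set depends only on still later moves. Hence $\kappa=d$. With the action sets of Section 3.2, the expected number tends to a positive limit for the signalling form and is of order $\lambda^{-23}$ for a form of perfect information.

## 8 Discussion

The test uses both kinds of evidence in a distribution. Dependence between actions shows that some player has information, and feasibility captures this. Randomization shows that some player lacks information, and (2) captures this. Three assumptions limit its scope.

First, all moves are recorded. A hidden Nature move that affects payoffs could select the whole play and announce it, which would account for any distribution of actions. Haile, Hortaçsu and Kosenok (2008) show that unrestricted payoff shocks likewise remove the content of quantal response equilibrium. Proposition 5 covers small logit shocks, but not shocks of arbitrary size.

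Second, terminal payoffs can be perturbed independently of each other. Some models, such as those of cheap talk, impose ties by design. Their outcomes may fail the test. Proposition 2 then shows that the prediction relies on those ties.

Third, we work with the exact distribution and offer no sampling theory. Rare actions matter, because an action missing from a sample may belong to the support and may change the verdict. This difficulty disappears once every action profile has been seen. A finite sample with that property already refutes every form of semi-perfect information that violates (3).

We do not know whether the bystander is needed for uniqueness. She plays no role in the statement that (a) and (b) of Proposition 1 are equivalent.

## 9 Conclusions

When all moves are observed and payoffs are generic, equilibrium restricts a single distribution of play even if the payoffs are unknown. For any finite form with perfect recall, feasibility and the inequalities (2) describe these restrictions completely. For players who move once, substantial restrictions survive when the form is unknown too, and in some cases they determine the form exactly.

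## A Results from the literature

The first two theorems are the linear cases of results on matroids; see also Schrijver (2003, Chapter 41).

**Theorem 1 (Rado 1942)** *Let $(W_e)_{e\in E}$ be finitely many subspaces of a finite-dimensional real vector space. One can choose linearly independent vectors, one from each $W_e$, if and only if $\dim\sum_{e\in Y}W_e\ge|Y|$ for all $Y\subseteq E$.*

**Theorem 2 (Edmonds 1970)** *Let $(p_e)_{e\in E}$ and $(q_e)_{e\in E}$ be finite families of vectors. The largest size of a set of indices on which both families are linearly independent is*
$$\min_{Y\subseteq E}\big[\operatorname{rank}\{p_e:e\in Y\}+\operatorname{rank}\{q_e:e\notin Y\}\big].$$
*For rational vectors, this number can be computed in polynomial time.*

The next theorem is the semialgebraic version of Sard's theorem (see Bochnak, Coste and Roy 1998, Chapter 9).

**Theorem 3** *Let $f$ be a smooth semialgebraic map on a smooth semialgebraic manifold. If $Df$ has rank at most $r$ at every point of a semialgebraic subset $Y$, then the closure of $f(Y)$ is semialgebraic of dimension at most $r$.*

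The last is Rice's formula (Azaïs and Wschebor 2009, Theorem 6.2).

**Theorem 4** *Let $Y$ be a Gaussian random field from an open subset of $\mathbb R^d$ to $\mathbb R^d$, with $C^1$ paths. Suppose each $Y(\theta)$ has a density $p_\theta$, and that almost surely $DY$ is invertible at every zero. The expected number of zeros in a compact set $\Omega$ is*
$$\int_\Omega\mathbb E\big[\,|\det DY(\theta)|\ \big|\ Y(\theta)=0\,\big]\,p_\theta(0)\,d\theta.$$

## B Proofs

### B.1 Additional notation used in the proofs

Let $C_k$ be the set of choices of player $k$, and let $\theta_I$ be the part of $\theta$ at $I$. At a given $\theta\in\Theta$, let
$$L_c=\operatorname{span}\{D\varphi_{c,B}(\theta):B\in\mathcal B_c\}.$$

For $g\in T$ and $\theta$ in the closure $\bar\Theta$ of $\Theta$, define the *bonus payoffs* $\rho(g,\theta)$ on $Z^\mu$ by
$$\rho_k(g,\theta)(z)=\sum_{c\in C_k:\ z\in c}\big(g_c-\theta_{I(c)}\cdot g_{I(c)}\big).$$
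Suppose $\theta\in\Theta$ and condition on a choice $c\in C_k$. By perfect recall, the terms from earlier choices depend only on $I(c)$. The terms from later choices have mean zero. Hence
$$F(\theta;\rho(g,\theta))=g.\tag{4}$$
In particular, $u\mapsto F(\theta;u)$ maps onto $T$.

For one-move forms, we use the derivative of $\log\mu_\theta(z)$ in the direction $x$, which is
$$\sigma_x(z)=\sum_{c:\ z\in c}x_c/\theta_c.$$
The forecast of $c$ has zero derivative in the direction $x$ exactly when $\sigma_x$ is constant on $c$. For these forms, therefore,
$$L_c=\operatorname{span}\{x\mapsto\sigma_x(z)-\sigma_x(z'):z,z'\in c\}.\tag{5}$$

### B.2 Lemma 1

All quantities are evaluated at $\theta^*$.

*Step 1 (the shape of the Jacobian).* Suppose $F(\theta^*;u)=0$, and let $V_I$ be the common value of the choices at $I$. For $c\in C_k$ and $B\in\mathcal B_c$, put $v(B)=u_k(z)$ if $B$ is a final play $z$, and $v(B)=V_J$ if $B$ is an information set $J$. Let
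$$\ell_c=\sum_{B\in\mathcal B_c}v(B)\,D\varphi_{c,B}\in L_c.$$
Throughout $\Theta$ we have
$$V_c=\sum_{z\text{ final after }c}\varphi_{c,z}\,u_k(z)+\sum_{J\text{ follows }c}\varphi_{c,J}\sum_{c'\in C_J}\theta_{c'}V_{c'}.$$
Differentiate at $\theta^*$. The terms that come from differentiating $\theta_{c'}$ cancel, since the values at $J$ are equal and the probabilities sum to one. We obtain $DV=\ell+P\,DV$, where $P_{cc'}=\varphi_{c,I(c')}\theta^*_{c'}$ if $I(c')$ follows $c$, and $P_{cc'}=0$ otherwise. The matrix $P$ is nilpotent and does not depend on $u$. Let $Q=\Pi(\mathrm{Id}-P)^{-1}$, with columns $q_c$. Then $Q$ has rank $d$, and
$$DF\,x=\sum_{c\in C}\ell_c(x)\,q_c.\tag{6}$$
In a one-move form, $P=0$ and $Q=\Pi$.

*Step 2 (every family $\ell_c\in L_c$ occurs).* Choose arbitrary numbers $\omega_{c,B}$, and let $\bar\omega_c=\sum_B\varphi_{c,B}\,\omega_{c,B}$. Let $B_c(z)$ be the cell of $\mathcal B_c$ containing $z$, and set
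$$u_k(z)=\sum_{c\in C_k:\ z\in c}\big(\omega_{c,B_c(z)}-\bar\omega_c\big).$$
Each choice thus carries a fair bet on what the player sees next. When she reaches $I$, the total $b_I$ of her earlier bets is the same at every node, by perfect recall. Given any choice at $I$, the current and later bets have mean zero. So $V_c=b_{I(c)}$ and $F(\theta^*;u)=0$. For both kinds of cell, $v(B)=b_{I(c)}+\omega_{c,B}-\bar\omega_c$. Since $\sum_BD\varphi_{c,B}=0$, it follows that
$$\ell_c=\sum_B\omega_{c,B}\,D\varphi_{c,B}.$$

*Step 3 (the largest rank).* Splitting the sum in (6) between $S$ and its complement shows that the rank is at most
$$\min_{S\subseteq C}\big[r(S)+\operatorname{rank}\{q_c:c\notin S\}\big].\tag{7}$$
Apply Theorem 2 to the pairs $e=(c,B)$, with $p_e=D\varphi_{c,B}$ and $q_e=q_c$. If a set $Y$ omits one pair $(c,B)$, then deleting from $Y$ all pairs with that $c$ increases neither rank. The minimum in Theorem 2 therefore equals (7). Take a largest set of pairs on which both families are independent. Put $\omega_{c,B}=\pm1$ on this set and $\omega_{c,B}=0$ elsewhere. The map (6) then has rank equal to (7).

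If this rank is $d\ge1$, the chosen vectors are bases of $T$ and of its dual. Changing one sign then changes the sign of the determinant, so we can arrange $\det(-DF)>0$. If $d=0$, the determinant is $1$ by convention.

*Step 4 (evaluating the minimum).* Let $W(S)$ consist of the vectors in the row space of $Q$ that vanish outside $S$. Then
$$\operatorname{rank}\{q_c:c\notin S\}=d-\dim W(S).$$
The kernel of $Q$ is $(\mathrm{Id}-P)\ker\Pi$. It consists of the vectors with coordinates $y_{I(c)}-\sum_{J\text{ follows }c}\varphi_{c,J}\,y_J$, for $y\in\mathbb R^{\mathcal I}$. Taking orthogonal complements, $\zeta$ lies in the row space if and only if, for each $J$,
$$\sum_{c'\in C_J}\zeta_{c'}=\begin{cases}\varphi_{c,J}\,\zeta_c&\text{if }J\text{ follows }c,\\0&\text{if }J\text{ follows no choice.}\end{cases}\tag{8}$$
Up to scaling, these are the homogeneous sequence form constraints of von Stengel (1996).

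If $S$ is not closed, some $c\in S$ is followed by a set $J$ with no choice in $S$. Then (8) forces $\zeta_c=0$ on $W(S)$. Deleting $c$ leaves $W(S)$ unchanged and does not increase $r(S)$. The minimum in (7) is therefore attained at a closed set.

For closed $S$, equation (8) is vacuous when $S$ has no choice at $J$. List the other equations so that each player's earlier information sets come first. Each equation then contains a variable in $S$ that appears in no earlier equation, so they are independent. Thus $\dim W(S)=t(S)$, and (7) equals $d-\delta$.

The vectors $q_c$ and $D\varphi_{c,B}$ can be computed from the tree in polynomial time. Theorem 2 then gives the last claim. ■

### B.3 Lemma 2

Say that player $k$ *strays* in a play if she takes an action unused under $\mu$ at an information set of $\Gamma$ that has positive probability under $\mu$. A play to which Nature gives positive probability lies in $Z^\mu$ if and only if no one strays in it. Let $O$ consist of the payoffs for which each player ranks the following classes strictly, from worst to best:

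1. plays in which she strays;
2. plays in $Z^\mu$;
3. all other plays.

This set is open, and any payoffs on $Z^\mu$ extend to a member of it.

Fix $u\in O$. By Kuhn's (1953) theorem, we may work with mixed strategies. To *correct* a pure strategy, replace each unused action at an information set of positive $\mu$-probability by a used one. Against any pure strategies of the others and any moves of Nature, correction leaves the play unchanged if the player would not have strayed. Otherwise it strictly raises her payoff.

It follows that no one strays with positive probability in an equilibrium of $(\Gamma,u)$. Correcting all strategies preserves its outcome. Now consider a corrected deviation by player $k$. Correcting the other players either leaves the resulting play unchanged or moves it from her third class to her second, so it cannot make the deviation more attractive. The corrected profile is therefore an equilibrium of $(\Gamma^\mu,u)$.

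Conversely, extend an equilibrium of $(\Gamma^\mu,u)$ arbitrarily to the information sets of $\mu$-probability zero. A profitable deviation would remain profitable after correction. But a corrected deviation keeps play in $\Gamma^\mu$, so none exists. ■

### B.4 Proposition 1

**(a) ⇒ (b).** Let $m$ and $u^0$ be as in Definition 1, and write $h=|u-u^0|$. Clearly $\mu$ is feasible. For $z\notin Z^\mu$, the nonnegative function $m(u)(z)$ vanishes at $u^0$ and is differentiable there, so it is $o(h)$.

Define $\theta(u)_c=m(u)(c)/m(u)(I(c))$, with the events taken inside $Z^\mu$. For $u$ near $u^0$, this is a point of $\Theta$. It is differentiable at $u^0$, and it differs by $o(h)$ from the probabilities that the equilibrium gives to the same choices. Hence $m(u)=\mu_{\theta(u)}+o(h)$.

In that equilibrium, every choice in $C$ has positive probability, so all choices in $C_I$ have the same conditional payoff. Therefore $F(\theta(u);u)=o(h)$. Differentiating at $u^0$ gives
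$$DF(\theta^*;u^0)\,D\theta(u^0)=-F(\theta^*;\cdot).$$
The right side maps onto $T$ by (4). So $DF(\theta^*;u^0)$ has rank $d$, and Lemma 1 gives $\delta=0$.

**(c) ⇒ (a).** Start from the payoffs that give $\mu$. Vary only the payoffs that the original players receive after the default. Since the bystander takes the default with probability one, the distribution of the remaining moves is a Nash outcome of $\Gamma$ with those payoffs, and it varies smoothly.

**(b) ⇒ (c).** We may assume $\Gamma=\Gamma^\mu$. Indeed, a bystander extension of $\Gamma^\mu$ is the on-path form of the corresponding extension of $\Gamma$ when the bystander mixes totally and the others play as in $\mu$. Lemma 2 therefore carries (c) from the former to the latter. The case $d=0$ is trivial, so let $d\ge1$. By Lemma 1, choose $u^0$ with $F(\theta^*;u^0)=0$ and $\det(-DF(\theta^*;u^0))>0$.

*Step 1 (a vector field with one zero).* Define $H:\bar\Theta\to T$ by
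$$H_I(\theta)=\mu_\theta(I)\,(\theta^*_I-\theta_I).$$
If $H(\theta)=0$, then $\theta$ agrees with $\theta^*$ at every information set it reaches. By induction along the tree it reaches all of them, so $\theta=\theta^*$.

The map $-DH(\theta^*)$ multiplies the block of $I$ by $\mu(I)$, so it has positive determinant. Hence $M_0=DF(\theta^*;u^0)$ and $M_1=DH(\theta^*)$ can be joined by a continuous path $M_\tau$, $0\le\tau\le1$, of invertible maps of $T$.

Write $x=\theta-\theta^*$. Let $\tau=\tau(\theta)\in[0,1]$ be continuous, equal to $0$ for $|x|\le\varepsilon$, and equal to $1$ for $|x|\ge2\varepsilon$. Put
$$G(\theta)=M_\tau x+(1-\tau)\big(F(\theta;u^0)-M_0x\big)+\tau\big(H(\theta)-M_1x\big),$$
where terms multiplied by $1-\tau$ are read as zero when $\tau=1$. Both bracketed remainders are $o(|x|)$, while $|M_\tau x|$ is bounded below by a positive multiple of $|x|$. For small $\varepsilon$, the ball $|x|\le2\varepsilon$ therefore lies in $\Theta$ and contains no zero of $G$ other than $\theta^*$. Outside this ball, $G=H$. So $\theta^*$ is the only zero of $G$ in $\bar\Theta$.

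*Step 2 (payoffs that depend on the outcome).* Define the continuous function
$$w(\theta)=(1-\tau)u^0+\rho\big(G(\theta)-(1-\tau)F(\theta;u^0),\ \theta\big).$$
It equals $u^0$ for $|x|\le\varepsilon$ and $\rho(H(\theta),\theta)$ for $|x|\ge2\varepsilon$.

The value $w(\theta)$ depends only on $\mu_\theta$. For $\theta\in\Theta$, this is because $\mu_\theta$ determines $\theta$. On the boundary, $H_I$ vanishes when $I$ is not reached, and $\mu_\theta$ determines $\theta_I$ when it is. Since $\bar\Theta$ is compact, $w$ is a uniformly continuous function of $\mu_\theta$.

We claim that
$$\theta\text{ is a Nash equilibrium of }(\Gamma,w(\theta))\ \Longrightarrow\ \theta=\theta^*.\tag{9}$$
For $\theta\in\Theta$, (4) gives $F(\theta;w(\theta))=G(\theta)$, and Step 1 applies. For $\theta$ on the boundary, the payoffs are $\rho(H(\theta),\theta)$, and every player expects zero. A player who switches to $\theta^*_I$ at a single information set $I$ expects $\mu_\theta(I)^2\,|\theta^*_I-\theta_I|^2$. This is positive for some $I$ because $H(\theta)\ne0$. Thus (9) holds.

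*Step 3 (the bystander).* Choose $\eta>0$ such that $|\mu_\theta-\mu|\le2\eta$ implies $|\theta-\theta^*|<\varepsilon$, where all norms are Euclidean. For $0<\gamma<\eta$, choose finitely many profiles $\theta^b\in\bar\Theta$ such that every $\mu_\theta$ is within $\gamma$ of some $\mu^b=\mu_{\theta^b}$. Give the bystander the default and one action for each $b$, with the following payoffs at the play $z$.

| Action | Bystander | Other players |
|---|---|---|
| default | $2\mu(z)-\lvert\mu\rvert^2+\eta^2$ | $u^0(z)$ |
| $b$ | $2\mu^b(z)-\lvert\mu^b\rvert^2$ | $w(\theta^b)(z)$ |

Against $\theta$, and up to a common constant, the default pays her $\eta^2-|\mu-\mu_\theta|^2$ and action $b$ pays her $-|\mu^b-\mu_\theta|^2$. Three facts follow.

(i) If $b$ is a best reply, then $|\mu^b-\mu_\theta|\le\gamma$.

(ii) If the default is a best reply, then $|\mu-\mu_\theta|^2\le\eta^2+\gamma^2$, and hence $w(\theta)=u^0$.

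(iii) If $|\mu-\mu_\theta|<\eta$, the default is the only best reply.

Take any sequence $\gamma\to0$ and any equilibria of these games, and let $\theta^\gamma$ be the profile of the original players. They do not observe the bystander, so $\theta^\gamma$ is an equilibrium of $\Gamma$ with payoffs averaged over her mixed action. By (i), (ii) and uniform continuity, this average differs from $w(\theta^\gamma)$ by $o(1)$. Every limit point $\theta$ is therefore an equilibrium of $(\Gamma,w(\theta))$, and equals $\theta^*$ by (9).

Consequently, for small enough $\gamma$, every equilibrium satisfies $|\mu-\mu_\theta|<\eta$. Fix such a $\gamma$. By (iii), the bystander takes the default. Then $\theta$ is an equilibrium for $u^0=w(\theta)$, so $\theta=\theta^*$. An equilibrium exists, so this is the unique one.

*Step 4 (perturbations).* The equilibrium correspondence has a closed graph. For nearby payoffs of the extension, all equilibria are therefore close to the one just found, and the default remains a strict best reply. The equilibria are thus given by the zeros near $\theta^*$ of $F(\cdot;u)$, where $u$ lists the original players' payoffs after the default. By the implicit function theorem there is exactly one such zero, and it depends smoothly on $u$. ■

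### B.5 Proposition 2

There are finitely many on-path forms, so fix one. By (4), the set
$$\mathcal E=\{(\theta,u)\in\Theta\times U:F(\theta;u)=0\}$$
is a smooth semialgebraic manifold of dimension $\dim U$. Its tangent space consists of the pairs $(x,v)$ with $DF(\theta;u)x+F(\theta;v)=0$. The derivative of the projection $\mathcal E\to U$ therefore has kernel $\ker DF(\theta;u)\times\{0\}$.

By Lemma 1, this derivative has rank at most $\dim U-j$ on the semialgebraic subset where $\delta(\Gamma,\mu_\theta)\ge j$. Every Nash outcome with this on-path form and deficiency at least $j$ gives a point of that subset. Theorem 3 completes the proof. ■

### B.6 Proposition 3

Use the coordinates $\xi_c=x_c/\theta_c$. Then $T$ is defined by the equations $\theta_I\cdot\xi_I=0$, and $\sigma(z)=\sum_{c\ni z}\xi_c$. By (5), $L_c$ is the restriction to $T$ of a space $\hat L_c$ of functionals on $\mathbb R^C$ that does not depend on $\theta$. By Lemma 1 and Steps 1 and 2 of its proof, $\mu_\theta$ passes if and only if, for some $\ell_c\in\hat L_c$, the square system
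$$\ell_c(\xi)-y_{I(c)}=0\quad(c\in C),\qquad\theta_I\cdot\xi_I=0\quad(I\in\mathcal I)$$
in $(\xi,y)$ is nonsingular. Its determinant is a polynomial in $(\ell,\theta)$. Hence either no $\theta\in\Theta$ passes or almost every one does.

Rescaling rows does not affect singularity. In deciding whether the polynomial vanishes identically, we may thus let each $\theta_I$ and each coefficient of $y_{I(c)}$ be arbitrary. The question becomes whether one can choose independent vectors from the subspaces
$$W_c=\hat L_c\oplus\mathbb R\,y_{I(c)}\quad(c\in C),\qquad W_I=\operatorname{span}\{\xi_c:c\in C_I\}\quad(I\in\mathcal I).$$
By Theorem 1, this is possible if and only if $g(Y)=\dim\sum_{e\in Y}W_e-|Y|$ is nonnegative for all $Y\subseteq C\sqcup\mathcal I$.

The function $g$ is submodular. A union of minimizers is therefore a minimizer, and there is a unique largest one. Relabeling the actions at any move preserves $g$, so it preserves this largest minimizer. Under semi-perfect information, relabelings act transitively on each player's choices and on her information sets. It thus suffices to consider sets $Y$ made up of all choices of the players in some $K$ and all information sets of the players outside some $R$. For such a set,
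$$g(Y)=-\sum_{j\in K}d_j+\sum_{k\in N\setminus R}d_k+\nu,$$
where $\nu$ is the rank of the spaces $\hat L_c$ of the players in $K$, restricted to vectors $\xi$ supported on the choices of the players in $R$.

As $\xi$ ranges over those vectors, $\sigma$ ranges over the sums of functions of $a_{Fa_k}$ with $k\in R$. The functionals all vanish exactly when $\sigma$ is a function of $a_{Fa_j}$ for every $j\in K$.

Split the functions of each action into constants and functions that sum to zero. Taking tensor products decomposes the functions of the action profile as $\bigoplus_XE_X$, where $\dim E_X=\prod_{i\in X}(l_i-1)$. The functions of $a_{Fa_k}$ are $\bigoplus_{X\subseteq Fa_k}E_X$. Therefore $\nu=\sum_{X\in\mathcal X(K,R)}\dim E_X$, and $g(Y)\ge0$ is (3). Proposition 1 completes the proof. ■

### B.7 Proposition 4

By Proposition 1, the set is semialgebraic. Its dimension is at most the largest $d$ among the on-path forms that satisfy Corollary 1(i).

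*Upper bound.* In any tree, the number of leaves minus one equals the sum, over decision nodes, of the number of actions minus one. The first $n-1$ players therefore contribute at most $l^{n-1}-1$ to $d$. Suppose an information set of the last player has $h$ nodes and $m$ used actions. Then $m\le\min\{h,l\}$, so $m-1\le(1-1/l)h$. She has at most $l^{n-1}$ nodes in all. Hence
$$d\le l^{n-1}-1+(l-1)l^{n-2}=l^n-1-(l-1)^2l^{n-2}.$$

*Lower bound.* Let the actions be the integers modulo $l$. Give the first $n-1$ players perfect information, and let the last observe
$$\Delta=(\Delta_2,\dots,\Delta_{n-1}),\qquad\Delta_j=a_j-a_1.$$
With full support, $d$ equals the bound above. We show that every totally mixed profile passes.

For $x\in T$ we can write $\sigma_x(a)=f(a_1,\dots,a_{n-1})+\psi_\Delta(a_n)$, where $\psi_\Delta$ has mean zero under the last player's strategy at $\Delta$. Set $\ell_c=0$ for each choice of action $0$. For each choice of an action $b\ne0$, we let $\ell_c$ compare $\sigma_x$ at two plays in $c$, as (5) permits. Then $DF\,x=0$ implies $\ell_c(x)=0$ for all $c$. The comparisons, and the consequences of their vanishing, are as follows.

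1. For player $n-1$, compare the continuations $a_n=b$ and $a_n=0$. Every $\Delta$ occurs in some history with $a_{n-1}=b$. So each $\psi_\Delta$ is constant, and hence zero.

2. For player $n$ at $\Delta$, compare the histories with $a_1=b$ and $a_1=0$. It follows that $f$ depends only on $\Delta$.

3. For player $k\le n-2$, compare the continuations in which $(\Delta_{k+1},\dots,\Delta_{n-1})$ equals $(b,0,\dots,0)$ and $(0,\dots,0)$, both with $a_n=0$. Every $(\Delta_2,\dots,\Delta_k)$ occurs with $a_k=b$. So replacing the last nonzero coordinate of $\Delta$ by zero never changes $f$.

Thus $\sigma_x$ is constant. It has mean zero under $\mu_\theta$, so it vanishes. Then $x=0$, because $\theta\mapsto\mu_\theta$ has a smooth left inverse. Hence $DF$ is invertible for suitable payoffs, and Lemma 1 gives $\delta=0$. ■

### B.8 Proposition 5

Put $s=1/\lambda$ and $\Lambda(\theta)=\Pi(\log\theta_c)_{c\in C}$. Logit equilibria are the zeros of the Gaussian field $F(\theta;u)-s\Lambda(\theta)$. By (4), $F(\theta;u)$ has a density $f_\theta$, which is positive and continuous jointly in $\theta$ and its argument. By (4) and the parametric transversality theorem, all zeros are almost surely nondegenerate. Theorem 4 gives the expected number of equilibria in $\Omega$ as
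$$\int_\Omega\mathbb E\big[\,|\det(DF-sD\Lambda)|\ \big|\ F=s\Lambda\,\big]\,f_\theta(s\Lambda(\theta))\,d\theta.\tag{10}$$

Given $F=s\Lambda$, we can write $u=v+s\rho(\Lambda(\theta),\theta)$ with $v\in\ker F(\theta;\cdot)$. Here $v$ is a standard Gaussian vector on that kernel, plus a deterministic shift that is $O(s)$ uniformly on $\Omega$. In a one-move form, fixed bonus payoffs give values $V_c$ that do not depend on the profile. So $DF(\theta;u)=DF(\theta;v)$. This map has the form (6), and $v\mapsto(\ell_c)$ is a linear map onto $\prod_cL_c$.

Direct differentiation gives $D\Lambda\,x^c=q_c$. The $q_c$ span $T$, so $D\Lambda$ is invertible. Expanding the characteristic polynomial in principal minors gives
$$\det(DF-sD\Lambda)=\det D\Lambda\sum_{S\subseteq C,\ |S|\le d}(-s)^{d-|S|}\det\big(\ell_c(x^{c'})\big)_{c,c'\in S}.\tag{11}$$

By Theorem 1, the minor for $S$ is a nonzero polynomial in $\ell$ exactly when $S$ satisfies, at $\theta$, the rank condition that defines self-supporting sets. If that condition holds at one $\theta$, it holds at almost every $\theta$, since all the entries involved are rational in $\theta$. The minor for $S$ is linear in each $\ell_c$ with $c\in S$ and involves no other $\ell_c$. Minors for different sets therefore cannot cancel.

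It follows that (11) is divisible by $s^\kappa$ at every $\theta$. At almost every $\theta$, the coefficient of $s^\kappa$ is a nonzero polynomial in $v$. After division by $s^\kappa$, the determinant is bounded by a fixed polynomial in $|v|$ for $\theta\in\Omega$ and $s\le1$. By dominated convergence, $s^{-\kappa}$ times (10) tends to a finite positive limit.

Finally, $\kappa=0$ exactly when the constant term of (11), which is $\det DF$, is nonzero for some $\theta$ and $v$. By Lemma 1 and Proposition 1, this holds exactly when $\Gamma$ explains a distribution of full support. ■

## References

[1] Abo, H., Portakal, I., Sodomaco, L. 2025. A vector bundle approach to Nash equilibria. arXiv:2504.03456.

[2] Azaïs, J.-M., Wschebor, M. 2009. Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken.

[3] Bochnak, J., Coste, M., Roy, M.-F. 1998. Real Algebraic Geometry. Springer, Berlin.

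[4] Datta, R. S. 2006. Polynomial graphs with applications to graphical games, extensive-form games, and games with emergent node tree structures. arXiv:math/0612463.

[5] Duarte, E., Marigliano, O., Sturmfels, B. 2021. Discrete statistical models with rational maximum likelihood estimator. Bernoulli 27, 135-154.

[6] Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications. Gordon and Breach, New York, pp. 69-87.

[7] Görgen, C., Smith, J. Q. 2018. Equivalence classes of staged trees. Bernoulli 24, 2676-2692.

[8] Govindan, S., Laraki, R., Pahl, L. 2023. On sustainable equilibria. Journal of Economic Theory 213. arXiv:2005.14094.

[9] Govindan, S., Wilson, R. 2001. Direct proofs of generic finiteness of Nash equilibrium outcomes. Econometrica 69, 765-769.

[10] Haile, P. A., Hortaçsu, A., Kosenok, G. 2008. On the empirical content of quantal response equilibrium. American Economic Review 98, 180-200.

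[11] Harsanyi, J. C. 1973. Oddness of the number of equilibrium points: a new proof. International Journal of Game Theory 2, 235-250.

[12] Kreps, D. M., Wilson, R. 1982. Sequential equilibria. Econometrica 50, 863-894.

[13] Kreps, V. L. 1981. Finite N-person non-cooperative games with unique equilibrium points. International Journal of Game Theory 10, 125-129.

[14] Kuhn, H. W. 1953. Extensive games and the problem of information. Contributions to the Theory of Games II, 193-216.

[15] Lovász, L. 1989. Singular spaces of matrices and their application in combinatorics. Boletim da Sociedade Brasileira de Matemática 20, 87-99.

[16] McKelvey, R. D., McLennan, A. 1997. The maximal number of regular totally mixed Nash equilibria. Journal of Economic Theory 72, 411-425.

[17] McKelvey, R. D., Palfrey, T. R. 1998. Quantal response equilibria for extensive form games. Experimental Economics 1, 9-41.

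[18] McLennan, A. 2005. The expected number of Nash equilibria of a normal form game. Econometrica 73, 141-174.

[19] Penalva, J., Ryall, M. D. 2008. Empirical implications of information structure in finite extensive form games. The B.E. Journal of Theoretical Economics 8(1), Article 2.

[20] Rado, R. 1942. A theorem on independence relations. Quarterly Journal of Mathematics 13, 83-89.

[21] Ray, I., Zhou, L. 2001. Game theory via revealed preferences. Games and Economic Behavior 37, 415-424.

[22] Schmid, M., Moravčík, M., Hladík, M. 2014. Bounding the support size in extensive form games with imperfect information. Proceedings of the 28th AAAI Conference on Artificial Intelligence.

[23] Schrijver, A. 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin.

[24] Sprumont, Y. 2000. On the testable implications of collective choice theories. Journal of Economic Theory 93, 205-232.

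[25] von Schemde, A., von Stengel, B. 2008. Strategic characterization of the index of an equilibrium, in: Algorithmic Game Theory (SAGT 2008). Springer, Berlin, pp. 242-254.

[26] von Stengel, B. 1996. Efficient computation of behavior strategies. Games and Economic Behavior 14, 220-246.
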